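# Convergence Rates of Regularized Methods for the Split Feasibility Problem at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit and the explicit Tikhonov-regularized methods for a consistent split feasibility problem (SFP) may converge arbitrarily slowly. We ask how exceptional slow convergence is when the constraint $Ax\in Q$ is imposed up to a tolerance $b>0$. For arbitrary closed convex sets in Hilbert spaces and almost every $b$, the implicit method approaches the minimum-norm solution of the relaxed problem at the rate $O(t)$. The explicit method does so at the rate $O(\alpha_n)$, provided that the steps lie in the contraction range and the regularization parameters $\alpha_n$ decrease to zero not too quickly; this includes the rate $O(1/n)$. For $1/2<\theta\le1$, the sets of tolerances at which the order $\theta$ fails are, as the problem varies, exactly the bounded $G_\delta$ sets of zero $(2\theta-1)$-dimensional Hausdorff measure. We also prove a mean-square error bound, and we treat interior translations of $Q$ in a finite-dimensional data space.

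## 1. Introduction

A convex feasibility problem asks for a common point of several closed convex sets [1]. When one constraint is imposed on a linear image of the unknown, we obtain the split feasibility problem (SFP) of Censor and Elfving [2]:
$$
x\in C,\qquad Ax\in Q. \tag{1.1}
$$
Here $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a nonzero bounded linear operator.

Byrne's CQ algorithm [3] solves (1.1) by minimizing $\frac12\operatorname{dist}(Ax,Q)^2$ over $C$. To obtain strong convergence to the solution of minimum norm, one passes to the Tikhonov problem
$$
\min_{x\in C}\ \frac12\operatorname{dist}(Ax,Q)^2+\frac t2\|x\|^2,\qquad t>0. \tag{1.2}
$$
Its minimizer $z_t$ is described, for any $\gamma>0$, by the implicit method
$$
z_t=P_C\big((1-t\gamma)z_t-\gamma A^*(I-P_Q)Az_t\big). \tag{1.3}
$$
The corresponding explicit method is
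$$
x_{n+1}=P_C\big((1-\alpha_n\gamma_n)x_n-\gamma_nA^*(I-P_Q)Ax_n\big),\qquad n\ge0. \tag{1.4}
$$
For a consistent SFP, Xu [4] proved that both methods converge strongly to the minimum-norm solution, under conditions which force $\gamma_n\to0$ in (1.4). Yao, Jigang and Liou [5] studied the same two methods with steps bounded away from zero.

These theorems give no rate, and no general rate exists even for linear equations [6]. Known rates rest on further hypotheses. When $Q$ is a point, Neubauer [7] obtained the order $t^{1/2}$ under a projected source condition. He obtained the order $t$ under a stronger source condition together with second-order smoothness of the boundary of $C$; see also [6, Section 5.4]. Recently, Barros, Guigues, Behling and Santos [8] proved the rate $O(\alpha_n^{q/(4-2q)})$ for Halpern-type iterations under an error bound with exponent $q\le1$. This is at best $O(\alpha_n^{1/2})$.

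Such hypotheses are hard to check, and they do not tell us whether slow convergence is the rule or the exception. In applications, the second constraint in (1.1) often contains a tolerance:
$$
x\in C,\qquad \operatorname{dist}(Ax,Q)\le b. \tag{1.5}
$$
This is again an SFP. We denote its minimum-norm solution by $\hat x(b)$ and ask the following question.

*For which tolerances $b>0$ can the methods (1.3) and (1.4), applied to (1.5), converge slowly to $\hat x(b)$?*

The purpose of this paper is to answer this question. We assume only that (1.1) is consistent and that the parameters of (1.4) satisfy the following conditions:

(C1) $\{\alpha_n\}$ is positive and nonincreasing, $\alpha_n\to0$, and $0<\gamma_n\le 2/(\|A\|^2+2\alpha_n)$;

(C2) $\displaystyle\kappa:=\limsup_{n\to\infty}\frac1{\gamma_n}\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)<1$.

We prove that the errors are $O(t)$ and $O(\alpha_n)$ for almost every $b$ (Theorem 3.3), and also in mean square over compact intervals of positive tolerances (Theorem 3.5). For $1/2<\theta\le1$, the tolerances at which the order $\theta$ fails form a bounded $G_\delta$ set of zero $(2\theta-1)$-dimensional Hausdorff measure. Every such set occurs, already for a compact set $C\subset\mathbb R^3$ and one linear constraint (Theorem 3.9).

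Several ideas come from earlier work. Rockafellar [9] used the almost everywhere differentiability of monotone operators to show that his rate hypothesis for the proximal point algorithm holds generically in finite dimensions. Ross and Witt Nyström [10] deduced the almost everywhere differentiability of finite-dimensional argmin maps from Alexandrov's theorem. The expansion of $z_t$ in Theorem 3.3(iii) follows this line of thought. Our estimate (3.5) is a dual counterpart of an estimate for Tikhonov paths found, for example, in Shehu [11, Lemma 2.2]. Lemma 3.7 is modelled on Zahorski's description of the sets where a derivative is infinite [12]. To our knowledge, the characterization of the exceptional sets, the mean-square bounds and the almost everywhere rates for (1.4) are new.

## 2. Preliminaries

We use the following notation:

(i) $P_C$ is the metric projection onto $C$;

(ii) $|\cdot|$ is the Euclidean norm of $\mathbb R^d$, and also the length of an interval;

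(iii) $B(b,r)$ is an open ball, $\mathcal H^s$ is Hausdorff measure, and $\dim$ is Hausdorff dimension.

A $G_\delta$ set is a countable intersection of open sets.

**Lemma 2.1** (see [4] and [5, (3.3)]). *Let $\alpha>0$ and $0<\gamma\le2/(\|A\|^2+2\alpha)$. Then $P_C((1-\alpha\gamma)I-\gamma A^*(I-P_Q)A)$ is a $(1-\alpha\gamma)$-contraction of $H_1$, and its fixed point is $z_\alpha$.*

**Lemma 2.2** (see [13, Chapter 23]). *Let $v:\mathbb R^d\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $t>0$, let $J_tb$ be the minimizer of $tv+\frac12|\cdot-b|^2$, and put $y_t(b)=(b-J_tb)/t$.*

(a) *$J_tb=a$ if and only if $(b-a)/t\in\partial v(a)$.*

(b) *$J_t$ is nonexpansive, and $y_t$ is monotone and $1/t$-Lipschitz.*

(c) *If $\partial v(b)\neq\emptyset$ and $y_0(b)$ is its element of least norm, then $y_t(b)\to y_0(b)$ and $|y_t(b)|\uparrow|y_0(b)|$ as $t\downarrow0$.*

**Lemma 2.3** (Alexandrov–Mignot; see [14]). *Let $v$ be convex and finite on an open convex set $U\subset\mathbb R^d$. For almost every $b\in U$, we have $\partial v(b)=\{y\}$, and there is a matrix $M$ such that*
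$$
\sup_{y'\in\partial v(b')}|y'-y-M(b'-b)|=o(|b'-b|)\qquad (b'\to b). \tag{2.1}
$$

**Lemma 2.4** (Rademacher; see [15, Chapter 6]). *A locally Lipschitz map from an open subset of a Euclidean space into a Hilbert space is Fréchet differentiable almost everywhere.*

**Lemma 2.5** (see [16, Chapters 2, 6 and 8]). *The following statements hold.*

(a) *If $\mu$ is a Radon measure on an open set $U\subset\mathbb R^d$ and $s>0$, then $\mu(B(b,r))=O(r^s)$ as $r\to0$ for $\mathcal H^s$-almost every $b\in U$.*

(b) *If $g\in L^2(\mathbb R)$, then $g^*(\tau):=\sup_{I\ni\tau}|I|^{-1}\int_I|g|$ belongs to $L^2(\mathbb R)$. The supremum is over bounded open intervals.*

(c) *$\dim(E\times\mathbb R^k)\ge\dim E+k$ for every nonempty Borel set $E\subset\mathbb R$.*

The next estimate is standard. We include a proof for completeness.

**Lemma 2.6.** *Let $v$ be convex and finite on an open convex set $U\subset\mathbb R^d$, and let the Radon measure $\mu=\Delta v$ be its distributional Laplacian. Suppose that $\overline{B(b,5r)}\subset U$, $|b'-b|\le r$, $y\in\partial v(b)$ and $y'\in\partial v(b')$. Then*
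$$
|y'-y|\le c_d\,r^{1-d}\mu(B(b,5r)), \tag{2.2}
$$
*where $c_d$ depends only on $d$.*

*Proof.* Take $b=0$ and put $w=v-v(0)-\langle y,\cdot\rangle\ge0$. The subgradient inequality at $b'$ gives $r|y'-y|\le\max_{|a|\le2r}w(a)$.

Let $m$ be the mean of $w$ over the sphere $|a|=4r$. For $|a|\le2r$, the value $w(a)$ is at most the mean of $w$ over $B(a,2r)$, and hence at most $2^d$ times its mean over $B(0,4r)$. Since $w$ is nondecreasing along rays from $0$, we get $w(a)\le2^dm$.

A smooth convex function satisfies $w(a)-w(0)\le\langle\nabla w(a),a\rangle$. Apply this to mollifications of $w$, use the divergence theorem on $B(0,4r)$, and pass to the limit. The result is
$$
m\le\sigma_d^{-1}(4r)^{2-d}\mu(B(0,5r)),
$$
where $\sigma_d$ is the area of the unit sphere. This proves (2.2). □

## 3. Main Results

We treat two families of sets $Q_b$, $b\in\mathbb R^d$, at the same time.

(F1) *Tolerances.* The SFP (1.1) is consistent, $d=1$, $Q_b=\{z\in H_2:\operatorname{dist}(z,Q)\le b\}$, and $U=(0,\infty)$.

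(F2) *Translations.* $H_2=\mathbb R^d$, $Q_b=Q+b$, and $U$ is the interior of $A(C)-Q$.

In both cases the set $\{(z,b):z\in Q_b\}$ is closed and convex, and
$$
\operatorname{dist}(z,Q_b)=\min\{|a-b|:z\in Q_a\},\qquad z\in H_2,\ b\in U. \tag{3.1}
$$
Define
$$
v(b)=\inf\Big\{\tfrac12\|x\|^2:x\in C,\ Ax\in Q_b\Big\},
$$
and let $\hat x(b)$ be the unique minimizer when $v(b)<\infty$. The function $v$ is proper, convex and finite on $U$. It is lower semicontinuous, because bounded sequences in $H_1$ have weakly convergent subsequences and closed convex sets are weakly closed. From now on, $J_t$ and $y_t$ refer to this function, and $J_0b=b$.

For $b\in U$, let $z_t(b)$ and $x_n(b)$ be given by (1.3) and (1.4) with $Q_b$ in place of $Q$. The starting point $x_0\in H_1$ is arbitrary and independent of $b$. We put $z_0(b)=\hat x(b)$, and we omit $b$ when it is fixed. For $1/2<\theta\le1$, the *exceptional sets* of the two methods are
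$$
\begin{aligned}
E_\theta&=\Big\{b\in U:\limsup_{t\to0+}t^{-\theta}\|z_t(b)-\hat x(b)\|=\infty\Big\},\\
E'_\theta&=\Big\{b\in U:\limsup_{n\to\infty}\alpha_n^{-\theta}\|x_n(b)-\hat x(b)\|=\infty\Big\}.
\end{aligned} \tag{3.2}
$$

We first observe that each $z_t$ is the exact minimum-norm solution of another problem in the same family.

**Lemma 3.1.** *Assume (F1) or (F2). If $y\in\partial v(b)$ and $y'\in\partial v(b')$, then*
$$
\|\hat x(b)-\hat x(b')\|^2\le\langle y-y',b-b'\rangle. \tag{3.3}
$$
*For $b\in U$ we have $z_t(b)=\hat x(J_tb)$. Moreover, put*
$$
\omega_b(t)=\tfrac12\big(|y_0(b)|^2-|y_t(b)|^2\big),\qquad \ell_b(t)=\sqrt{t\,\omega_b(t)}.
$$
*Then the function $\ell=\ell_b$ satisfies*
$$
\ell(0)=0,\qquad \|z_t-z_s\|\le\ell(t)-\ell(s)\quad(0\le s\le t). \tag{3.4}
$$

*Proof.* For $0<\tau<1$, convexity gives
$$
v(b)+\tau\langle y,b'-b\rangle\le v(b+\tau(b'-b))\le\tfrac12\|\hat x(b)+\tau(\hat x(b')-\hat x(b))\|^2.
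$$
Subtracting $v(b)$, dividing by $\tau$ and letting $\tau\to0$, we get $\langle y,b'-b\rangle\le\langle\hat x(b),\hat x(b')-\hat x(b)\rangle$. Adding the symmetric inequality proves (3.3).

By (3.1), the Tikhonov problem for $Q_b$ amounts to minimizing $\frac12|a-b|^2+\frac t2\|x\|^2$ over all pairs $(x,a)$ with $x\in C$ and $Ax\in Q_a$. Minimizing first in $x$, we find $a=J_tb$ and $z_t=\hat x(J_tb)$.

Now $J_tb=b-ty_t$ and $y_t\in\partial v(J_tb)$ for all $t\ge0$. Thus (3.3) yields
$$
\begin{aligned}
\|z_t-z_s\|^2&\le\langle y_t-y_s,sy_s-ty_t\rangle\\
&=\frac{t-s}2\big(|y_s|^2-|y_t|^2\big)-\frac{t+s}2|y_t-y_s|^2\\
&\le(t-s)\big(\omega_b(t)-\omega_b(s)\big).
\end{aligned} \tag{3.5}
$$
By the Cauchy–Schwarz inequality,
$$
\sqrt{(t-s)(\omega_b(t)-\omega_b(s))}+\sqrt{s\,\omega_b(s)}\le\sqrt{t\,\omega_b(t)},
$$
and (3.4) follows. □

Next we pass to the explicit method. Assume (C1) and (C2), and put $\lambda_n=\alpha_n\gamma_n$. Then $0<\lambda_n<1$ and $\lambda_n\to0$. For every $k\in(\kappa,1)$, condition (C2) gives
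$$
\alpha_n\ge(1-k\lambda_n)\alpha_{n-1}\qquad\text{for all large }n. \tag{3.6}
$$
Hence $\alpha_n/\alpha_{n-1}\to1$. Since $\alpha_n\to0$, it also follows that $\sum_n\lambda_n=\infty$.

**Lemma 3.2.** *Assume (F1) or (F2), together with (C1) and (C2).*

(a) *Fix $b\in U$, and let $\ell$ be any function satisfying (3.4). Define*
$$
e_0=\|x_0-\hat x\|+2\ell(\alpha_0),\qquad e_{n+1}=(1-\lambda_n)e_n+\lambda_n\ell(\alpha_n).
$$
*Then*
$$
\|x_n-\hat x\|\le\|x_n-z_{\alpha_n}\|+\ell(\alpha_n)\le e_n. \tag{3.7}
$$

(b) *If nonnegative sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nh_n$, and $0<\theta\le1$, then*
$$
\limsup_{n\to\infty}\frac{a_n}{\alpha_n^\theta}\le\frac1{1-\kappa}\limsup_{n\to\infty}\frac{h_n}{\alpha_n^\theta}. \tag{3.8}
$$

*Proof.* (a) The first inequality in (3.7), and the second for $n=0$, follow from (3.4). By (3.4), Lemma 2.1 and induction,
$$
\begin{aligned}
\|x_{n+1}-z_{\alpha_{n+1}}\|+\ell(\alpha_{n+1})&\le\|x_{n+1}-z_{\alpha_n}\|+\ell(\alpha_n)\\
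&\le(1-\lambda_n)(e_n-\ell(\alpha_n))+\ell(\alpha_n)=e_{n+1}.
\end{aligned}
$$

(b) Suppose that $h_n\le K\alpha_n^\theta$ for large $n$. Take $k\in(\kappa,1)$ and put $q_n=a_{n+1}/\alpha_n^\theta$. For large $n$, (3.6) gives
$$
q_n\le\frac{1-\lambda_n}{1-k\lambda_n}\,q_{n-1}+K\lambda_n\le\big(1-(1-k)\lambda_n\big)q_{n-1}+K\lambda_n.
$$
So at each step the positive part of $q_n-K/(1-k)$ is multiplied by at most $1-(1-k)\lambda_n$. It tends to zero because $\sum_n\lambda_n=\infty$. Letting $k\downarrow\kappa$ and using $\alpha_{n+1}/\alpha_n\to1$, we obtain (3.8). □

**Theorem 3.3.** *Assume (F1) or (F2), and let the parameters of (1.4) satisfy (C1) and (C2).*

(i) *For every $b\in U$, $\|z_t-\hat x\|=o(t^{1/2})$ and $\|x_n-\hat x\|=o(\alpha_n^{1/2})$.*

(ii) *For $1/2<\theta\le1$,*
$$
\mathcal H^{d-2+2\theta}(E_\theta\cup E'_\theta)=0. \tag{3.9}
$$
*In particular, $\|z_t-\hat x\|=O(t)$ and $\|x_n-\hat x\|=O(\alpha_n)$ for almost every $b\in U$.*

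(iii) *For almost every $b\in U$ there is $w\in H_1$, nonzero unless $\hat x=P_C0$, such that*
$$
z_t=\hat x+tw+o(t).
$$
*If $\kappa=0$, then also $x_n=\hat x+\alpha_nw+o(\alpha_n)$.*

*The null sets excluded in (ii) and (iii) can be chosen independently of $x_0$, $\{\alpha_n\}$ and $\{\gamma_n\}$.*

*Proof.* (i) By Lemma 2.2(c), $\omega_b(t)\to0$, so $\ell_b(t)=o(t^{1/2})$. Now apply (3.4) and Lemma 3.2.

(ii) Let $\mu=\Delta v$ on $U$. By Lemma 2.5(a), outside an $\mathcal H^{d-2+2\theta}$-null set we have $\mu(B(b,r))=O(r^{d-2+2\theta})$. Fix such a point $b$. If $y_0=0$, then $\omega_b\equiv0$. Otherwise $|J_tb-b|\le t|y_0|$, and Lemma 2.6 with $r=t|y_0|$ gives, for small $t$,
$$
\omega_b(t)\le|y_0|\,|y_0-y_t|\le c_d|y_0|\,(t|y_0|)^{1-d}\mu\big(B(b,5t|y_0|)\big)=O(t^{2\theta-1}).
$$
Hence $\ell_b(t)=O(t^\theta)$. By (3.4) and Lemma 3.2, $b\notin E_\theta\cup E'_\theta$.

(iii) By (3.3) and Lemma 2.2(b), the map $G=\hat x\circ J_1$ is Lipschitz on $\mathbb R^d$. It is therefore differentiable outside a null set $N$. The set $J_1(N)$ is also null, since $J_1$ is Lipschitz.

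Let $b\in U\setminus J_1(N)$ be a point at which the conclusion of Lemma 2.3 holds. Then $y_0(\cdot)$ is differentiable at $b$, and $b+y_0(b)\notin N$. Since $\hat x(a)=G(a+y_0(a))$ for $a\in U$, the map $\hat x$ is differentiable at $b$. Consequently,
$$
z_t=\hat x(b-ty_t)=\hat x(b)+tw+o(t),\qquad w=-D\hat x(b)y_0.
$$
Differentiating $v=\frac12\|\hat x\|^2$ gives $\langle\hat x,w\rangle=-|y_0|^2$. If $w=0$, then $y_0=0$ and $b$ minimizes $v$. Since $AP_C0$ belongs to some $Q_a$, we have $\min v=\frac12\|P_C0\|^2$, and so $\hat x=P_C0$.

Finally, (2.1) gives $y_t=y_0-tMy_0+o(t)$. Therefore $\ell_b(t)/t\to K:=\langle My_0,y_0\rangle^{1/2}$. If $\kappa=0$, Lemma 3.2 yields $\limsup_n e_n/\alpha_n\le K$. It follows from (3.7) that
$$
\|x_n-z_{\alpha_n}\|\le e_n-\ell_b(\alpha_n)=o(\alpha_n).
$$
All the excluded sets were defined in terms of $v$ and $\hat x$ alone. □

*Remark 3.4.* The choice $\gamma_n=\|A\|^{-2}$, $\alpha_n=2\|A\|^2/(n+4)$ satisfies (C1) and (C2) with $\kappa=1/2$. It gives $\|x_n-\hat x\|=O(1/n)$ for almost every $b$.

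The order one cannot be improved at any $b$ with $\hat x\ne P_C0$. Indeed, step $n$ of (1.4) maps $\hat x$ to $p=P_C((1-\lambda_n)\hat x)$. Since $(1-\lambda_n)\hat x+\lambda_nP_C0\in C$, we have $\|p-(1-\lambda_n)\hat x\|\le\lambda_n\|P_C0\|$. Hence
$$
\|x_{n+1}-\hat x\|+\|x_n-\hat x\|\ge\|p-\hat x\|\ge\alpha_n\gamma_n\big(\|\hat x\|-\|P_C0\|\big).
$$
This excludes the rate $o(\alpha_n)$ when $\liminf_n\gamma_n>0$. The same argument excludes the rate $o(t)$ for (1.3).

The constants in Theorem 3.3 depend on $b$. We now bound them in mean square.

**Theorem 3.5.** *Assume (F1) or (F2), together with (C1) and (C2). Let $\Omega$ be an open ball with $\overline\Omega\subset U$, and put*
$$
K_\Omega=\frac13\int_{\partial\Omega}|y_0|^3\,d\mathcal H^{d-1}<\infty.
$$
*Then*
$$
\int_\Omega\|z_t(b)-\hat x(b)\|^2\,db\le K_\Omega t^2\qquad(t>0), \tag{3.10}
$$
$$
\limsup_{n\to\infty}\frac1{\alpha_n^2}\int_\Omega\|x_n(b)-\hat x(b)\|^2\,db\le\frac{K_\Omega}{(1-\kappa)^2}. \tag{3.11}
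$$
*In case (F1), let $R$ be the least norm of a solution of (1.1). Then*
$$
\int_a^\infty\|z_t(b)-\hat x(b)\|^2\,db\le\frac{R^6}{192\,a^3}\,t^2\qquad(a,t>0). \tag{3.12}
$$

*Proof.* The number $K_\Omega$ is finite because $v$ is locally Lipschitz on $U$. Lemma 2.2(a) gives
$$
y_{t+h}\big(b+hy_t(b)\big)=y_t(b)\qquad(t>0,\ t+h>0). \tag{3.13}
$$
By Lemma 2.2(b), it follows that $|y_{t+h}(b)-y_t(b)|\le|h|\,|y_t(b)|/(t+h)$. So $y=y_t(b)$ is locally Lipschitz on $(0,\infty)\times\mathbb R^d$.

At a point of differentiability, (3.13) gives $\partial_ty=-(Dy)y$, where $D$ denotes the derivative in $b$. By monotonicity, the symmetric part of $Dy$ is positive semidefinite, so $\langle(Dy)y,y\rangle\le|y|^2\operatorname{tr}Dy$. Thus, almost everywhere on $(0,\infty)\times U$,
$$
\partial_t\omega_b(t)=\langle(Dy)y,y\rangle\le\frac13\Big(|y|^2\operatorname{tr}Dy+2\langle(Dy)y,y\rangle\Big)=\frac13\operatorname{div}\big(|y|^2y\big).
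$$
We integrate over $\Omega$ and then in time. The divergence theorem, the bound $|y_t|\le|y_0|$ and the relation $\omega_b(0+)=0$ give $\int_\Omega\omega_b(t)\,db\le K_\Omega t$. Hence
$$
\int_\Omega\ell_b(t)^2\,db\le K_\Omega t^2,
$$
which proves (3.10).

Let $e_n(b)$ be as in Lemma 3.2(a), with $\ell=\ell_b$. The function $e_0$ is bounded on $\Omega$, and Minkowski's inequality gives
$$
\|e_{n+1}\|_{L^2(\Omega)}\le(1-\lambda_n)\|e_n\|_{L^2(\Omega)}+\lambda_nK_\Omega^{1/2}\alpha_n.
$$
Now (3.11) follows from (3.7) and (3.8).

In case (F1), the function $r(b)=\|\hat x(b)\|$ is convex and nonincreasing on $[0,\infty)$, and $r(0)=R$. Therefore
$$
|y_0(a)|\le r(a)|r'_+(a)|\le\frac{r(a)(R-r(a))}{a}\le\frac{R^2}{4a}.
$$
Also $y_0(a')=0$ for $a'>\operatorname{dist}(AP_C0,Q)$. Taking $\Omega=(a,a')$ in (3.10) and letting $a'\to\infty$ proves (3.12). □

*Remark 3.6.* The bound (3.12) depends on $C$, $Q$ and $A$ only through $R$. The factor $1/3$ in $K_\Omega$ cannot be reduced. To see this, take (F1) with $C=H_1=H_2=\mathbb R$, $A=I$, $Q=\{1\}$ and $\Omega=(a,2)$, where $0<a<1$. Then $K_\Omega=(1-a)^3/3$, and the left side of (3.10) equals $K_\Omega t^2/(1+t)^2$.

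We turn to the converse of Theorem 3.3(ii). For a nonnegative function $g\in L^2(\mathbb R)$, put
$$
S_\theta(g)=\Big\{b\in\mathbb R:\limsup_{h\to0+}h^{-\theta}\int_b^{b+h}g=\infty\Big\}.
$$
We first represent a prescribed set as $S_\theta(g)$, and then build $g$ into a convex set.

**Lemma 3.7.** *Let $1/2<\theta\le1$ and $0<T<\infty$, and let $E\subset(0,T)$ be a $G_\delta$ set with $\mathcal H^{2\theta-1}(E)=0$. Then $E=S_\theta(g)$ for some nonnegative $g\in L^2(\mathbb R)$.*

*Proof.* Put $s=2\theta-1$. We claim that, for every $F\subset E$ and $\varepsilon>0$, there is a function $\varphi\ge0$ with the following properties:

(a) $\int\varphi^2\le\varepsilon$, and $\varphi$ vanishes outside the $\varepsilon$-neighbourhood of $F$;

(b) for each $b\in F$ there is $h\in(0,\varepsilon]$ with $\int_b^{b+h}\varphi\ge h^\theta$;

(c) $\int_I\varphi\le7|I|^\theta$ for every bounded interval $I$.

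If $F$ is empty, take $\varphi=0$. Otherwise, given $\eta>0$, cover $F$ by half-open dyadic intervals $I_j$, each meeting $F$, with $\sum_j|I_j|^s<\eta$. Call a dyadic interval $D$ *heavy* if $\sum_{I_j\subset D}|I_j|^s\ge|D|^s$. Every $I_j$ is heavy, and every heavy interval satisfies $|D|^s<\eta$. So the maximal heavy intervals $D_i$ are disjoint, meet $F$, cover $F$, and satisfy $\sum_i|D_i|^s<\eta$. Moreover,
$$
\sum_{D_i\subset D}|D_i|^s\le|D|^s\qquad\text{for every dyadic interval }D. \tag{3.14}
$$
Indeed, if $D$ is heavy, the only possible term comes from $D$ itself. Otherwise the sum is at most $\sum_{I_j\subset D}|I_j|^s<|D|^s$.

Let $D_i^+$ be the interval with the same left endpoint as $D_i$ and twice its length, and put
$$
\varphi=\sup_i|D_i|^{\theta-1}\mathbf 1_{D_i^+}.
$$
Then $\int\varphi^2<2\eta$. For small $\eta$, property (a) holds, and (b) holds with $h=|D_i|$, where $b\in D_i$.

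To prove (c), note that the terms with $|D_i|\ge|I|$ are at most $|I|^{\theta-1}$. If $|D_i|<|I|$ and $D_i^+$ meets $I$, then $D_i$ lies in the interval of length $5|I|$ concentric with $I$. That interval is covered by two dyadic intervals of length between $5|I|$ and $10|I|$. By (3.14),
$$
\int_I\varphi^2\le|I|^s+4(10|I|)^s\le41|I|^s.
$$
The Cauchy–Schwarz inequality gives (c), and the claim is proved.

Now write $E=\bigcap_{k\ge1}O_k$, where the sets $O_k\subset(0,T)$ are open and decreasing. For $j\ge1$, put $\rho_j=2^{-j}T$ and
$$
F_{k,j}=\{b\in E:\rho_j\le\operatorname{dist}(b,\mathbb R\setminus O_k)<2\rho_j\}.
$$
For each $k$, these sets cover $E$. Let $\varphi_{k,j}$ be given by the claim for $F_{k,j}$, with $\varepsilon=\varepsilon_{k,j}$ so small that
$$
\varepsilon\le\min\{1/k,\rho_j/2\},\qquad k\sqrt\varepsilon\le2^{-k-j}\min\{1,(\rho_j/2)^{\theta-1/2}\}.
$$
Put $g_k=k\sum_j\varphi_{k,j}$ and $g=\sum_kg_k$. Then $\|g\|_{L^2}\le1$, and (b) gives $E\subset S_\theta(g)$.

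For the reverse inclusion, observe that $\varphi_{k,j}$ vanishes wherever the distance to $\mathbb R\setminus O_k$ lies outside $[\rho_j/2,3\rho_j]$. If $b\in O_k$, only finitely many of the $\varphi_{k,j}$ are nonzero near $b$, so (c) gives $\int_b^{b+h}g_k=O(h^\theta)$. If $b\notin O_k$, then $\int_b^{b+h}\varphi_{k,j}=0$ unless $h\ge\rho_j/2$, and in that case
$$
k\int_b^{b+h}\varphi_{k,j}\le k\sqrt{\varepsilon_{k,j}h}\le2^{-k-j}h^\theta.
$$
Thus $\int_b^{b+h}g_k\le2^{-k}h^\theta$ for all $h>0$. A point $b\notin E$ lies in only finitely many $O_k$, and therefore $b\notin S_\theta(g)$. □

**Lemma 3.8.** *Let $0<T<\infty$, and let $g\in L^2(\mathbb R)$ be nonnegative. Let $A:\mathbb R^3\to\mathbb R$ be the first coordinate, and let $Q=\{0\}$. There is a compact convex set $C\subset\mathbb R^3$ such that (1.1) is consistent and, for both (F1) and (F2),*
$$
E_\theta=E'_\theta=S_\theta(g)\cap(0,T). \tag{3.15}
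$$
*This holds for all $\theta\in(1/2,1]$, all $x_0$, and all parameters satisfying (C1) and (C2).*

*Proof.* First we construct $C$. With $g^*$ as in Lemma 2.5(b), define functions on $[0,T]$ by
$$
u(b)=\int_0^bg,\qquad\Psi(b)=b+u(b),\qquad V'(b)=-1-2\int_b^T(1+g^*)^2,\quad V(T)=0.
$$
For $\tau$ strictly between $a$ and $b$, we have $1+g^*(\tau)\ge|\Psi(a)-\Psi(b)|/|a-b|$. Taylor's formula with integral remainder gives
$$
V(a)-V(b)-V'(b)(a-b)\ge|\Psi(a)-\Psi(b)|^2. \tag{3.16}
$$
The increments of $2V(b)-b^2-u(b)^2$ are bounded by a constant times those of $\Psi$. So, for a sufficiently large constant $N$, the function
$$
\zeta(b)=\big(N^2+2V(b)-b^2-u(b)^2\big)^{1/2}
$$
is well defined and satisfies $|\zeta(a)-\zeta(b)|\le|\Psi(a)-\Psi(b)|$. The curve $c(b)=(b,u(b),\zeta(b))$ then satisfies $\frac12\|c\|^2=V+N^2/2$ and
$$
\tfrac12|\Psi(a)-\Psi(b)|^2\le\|c(a)-c(b)\|^2\le2|\Psi(a)-\Psi(b)|^2. \tag{3.17}
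$$
Let $C$ be the convex hull of $c([0,T])$. This set is compact, $A(C)=[0,T]$, and $c(0)$ solves (1.1).

By (3.16) and (3.17),
$$
\langle c(b),c(a)-c(b)\rangle=V(a)-V(b)-\tfrac12\|c(a)-c(b)\|^2\ge V'(b)(a-b).
$$
Taking convex combinations, we get $\langle c(b),x-c(b)\rangle\ge V'(b)(Ax-b)$ for all $x\in C$. The right side is nonnegative when $Ax\le b$. Hence, for both families,
$$
\hat x(b)=c(b),\qquad v(b)=V(b)+N^2/2\qquad(0\le b\le T).
$$
In case (F2), $U=(0,T)$. In case (F1), $v$ attains its minimum at every $b\ge T$, so $\ell_b\equiv0$ and such points are not exceptional. It remains to consider a fixed $b\in(0,T)$.

The map $a\mapsto(a-b)/|V'(a)|$ is an increasing bijection of $[b,T]$ onto $[0,T-b]$. By Lemma 2.2(a), its inverse is $t\mapsto J_tb$, and $J_tb=T$ for $t\ge T-b$. So $J_tb$ is nondecreasing in $t$, and
$$
t\le J_tb-b\le|V'(0)|\,t\qquad(0\le t\le T-b). \tag{3.18}
$$
Put $\ell(t)=\sqrt2\,(\Psi(J_tb)-\Psi(b))$. Since $z_t=c(J_tb)$, it follows from (3.17) that $\ell$ satisfies (3.4) and
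$$
\|z_t-\hat x\|\ge\ell(t)/2. \tag{3.19}
$$
By (3.18), $\ell(t)=O(t^\theta)$ if and only if $b\notin S_\theta(g)$. This identifies $E_\theta$, and Lemma 3.2 gives $E'_\theta\subset E_\theta$.

Finally, we prove that $E_\theta\subset E'_\theta$. Suppose that $b\in E_\theta$ but $\|x_n-\hat x\|\le K\alpha_n^\theta$ for all $n$. Since $\ell$ is nondecreasing and $\alpha_{n+1}/\alpha_n\to1$, the sequence $q_n=\ell(\alpha_n)/\alpha_n^\theta$ is unbounded. Let $n\to\infty$ through indices with $q_n=\max_{j\le n}q_j$. Along these indices, $q_n\to\infty$.

For each such large $n$, choose $m\le n$ with $1\le\sum_{j=m}^n\lambda_j\le2$. Then $m\to\infty$. By (3.6), $\alpha_j\ge\exp(-2\lambda_j)\alpha_{j-1}$ for large $j$. With $\beta=\exp(4)$, we obtain
$$
\alpha_m\le\beta\alpha_n,\qquad\ell(\alpha_m)\le q_n\alpha_m^\theta\le\beta\,\ell(\alpha_n).
$$
Put
$$
\xi_j=x_j-\hat x,\qquad\eta_j=z_{\alpha_j}-\hat x,\qquad L=\ell(\alpha_n),\qquad\varepsilon=\beta K\alpha_n^\theta.
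$$
Then $\|\xi_j\|\le\varepsilon$ for $j\ge m$, and $\varepsilon/L=\beta K/q_n\to0$. By (3.19), $\|\eta_j\|\ge L/2$ for $j\le n$. Lemma 2.1 implies
$$
\lambda_j\|\xi_j-\eta_j\|^2\le\|\xi_j-\eta_j\|^2-\|\xi_{j+1}-\eta_j\|^2.
$$
We sum over $m\le j\le n$, and then use summation by parts and (3.4). For large $n$, this gives
$$
\begin{aligned}
(L/2-\varepsilon)^2&\le\|\xi_m\|^2-\|\xi_{n+1}\|^2+2\sum_{j=m}^n\langle\eta_j,\xi_{j+1}-\xi_j\rangle\\
&\le\varepsilon^2+2\varepsilon\Big(\|\eta_m\|+\|\eta_n\|+\sum_{j=m}^{n-1}\|\eta_j-\eta_{j+1}\|\Big)\\
&\le\varepsilon^2+4\varepsilon\,\ell(\alpha_m)\le\varepsilon^2+4\beta\varepsilon L.
\end{aligned}
$$
Dividing by $L^2$ and passing to the limit, we get $1/4\le0$. This contradiction proves (3.15). □

We can now answer the question posed in Section 1.

**Theorem 3.9.** *Let $1/2<\theta\le1$ and $E\subset(0,\infty)$. For the family (F1), the following statements are equivalent.*

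(i) *$E$ is a bounded $G_\delta$ set and $\mathcal H^{2\theta-1}(E)=0$.*

(ii) *$E=E_\theta$ for some consistent SFP in Hilbert spaces.*

(iii) *$E=E'_\theta$ for some consistent SFP in Hilbert spaces, some $x_0$, and some parameters satisfying (C1) and (C2).*

(iv) *There is a consistent SFP with compact $C\subset\mathbb R^3$ and $Q=\{0\}\subset\mathbb R$ for which $E=E_\theta=E'_\theta$, for every $x_0$ and all parameters satisfying (C1) and (C2).*

*Proof.* Lemmas 3.7 and 3.8 show that (i) implies (iv). Clearly (iv) implies (ii) and (iii).

Assume (ii) or (iii). Theorem 3.3 gives $\mathcal H^{2\theta-1}(E)=0$. For $b>\operatorname{dist}(AP_C0,Q)$ we have $\ell_b\equiv0$, so $b$ is not exceptional for either method. Thus $E$ is bounded.

By (3.3) and the local boundedness of $\partial v$, the map $\hat x$ is continuous on $U$. By (3.3) and Lemma 2.2(b), so is $z_t=\hat x\circ J_t$. Each $x_n$ is continuous in $b$, because $(z,b)\mapsto P_{Q_b}z$ is continuous. Hence
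$$
E_\theta=\bigcap_{k\ge1}\ \bigcup_{0<t<1/k}\{b\in U:\|z_t(b)-\hat x(b)\|>kt^\theta\}
$$
is a $G_\delta$ set. The same argument, with unions over $n\ge k$, applies to $E'_\theta$. This proves (i). □

Finally, we show that a single problem can attain the dimension bounds for all orders at once.

**Corollary 3.10.** *Assume (C1) and (C2).*

(i) *For (F1), there is a consistent SFP in $\mathbb R^3$ such that $\dim E_\theta=\dim E'_\theta=2\theta-1$ for all $\theta\in(1/2,1]$. For this problem, on a dense $G_\delta$ subset of $(0,1)$, neither method attains any order greater than $1/2$.*

(ii) *For (F2) and every $d\ge1$, there is an SFP with $H_1=\mathbb R^{d+2}$ such that $\dim E_\theta=\dim E'_\theta=d-2+2\theta$ for all $\theta\in(1/2,1]$.*

*Proof.* The upper bounds follow from (3.9).

(i) Enumerate the rational pairs $(\theta_k,s_k)$ with $1/2<\theta_k\le1$ and $0<s_k<2\theta_k-1$. Let $\Lambda$ be the set of Liouville numbers in $(0,1)$, which is a dense $G_\delta$ set of dimension zero. Let $F_k$ be the union of $\Lambda$ and a compact subset of $(0,1)$ of dimension $s_k$. By Lemma 3.7, $F_k=S_{\theta_k}(g_k)$ for some nonnegative $g_k\in L^2(\mathbb R)$. Put
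$$
g=\sum_k2^{-k}g_k/\|g_k\|_{L^2}.
$$
Then $S_\theta(g)\supset F_k$ whenever $\theta_k\le\theta$. So, for every $\theta\in(1/2,1]$, the set $S_\theta(g)\cap(0,1)$ contains $\Lambda$ and has dimension at least $2\theta-1$. Apply Lemma 3.8 with $T=1$.

(ii) With the set $C$ just obtained, consider $C\times\mathbb R^{d-1}$, the operator $(\xi,\eta)\mapsto(\xi_1,\eta)$, and $Q=\{0\}\subset\mathbb R^d$. Both methods act separately on the two factors. By the case (F2) of Lemma 3.8, their exceptional sets contain $(S_\theta(g)\cap(0,1))\times\mathbb R^{d-1}$. Lemma 2.5(c) gives the required lower bound. □
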